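# Feature Learning without Backpropagation: Forward-Gradient Noise Learns Staircase Functions in Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward gradients replace backpropagation by a random estimate whose variance grows with the width of the network. We prove that, for suitable tangents, this variance learns features, and does so in a number of forward passes that is independent of the width.

Our first theorem concerns sufficiently wide ReLU networks with at least two hidden layers and Gaussian inputs in dimension $d$. With one activity tangent shared across each minibatch, every fixed staircase function of an unknown subspace is learned to any fixed accuracy from $O(1)$ forward passes and $O(d)$ examples. Training is layerwise: the first layer takes rounded steps on a correlation loss, and the readout is then fitted.

Our second theorem concerns plain forward SGD with block tangents on both layers of a sinusoidal network, with Boolean inputs and polynomially large batch size and width. A fixed sparse target of leap $\ell$ takes $\Theta(d)$, $\Theta(d\log d)$ or $\Theta(d^{\ell-1})$ passes, for $\ell=1$, $\ell=2$ or $\ell\ge3$. At the same learning rate and infinite width, backpropagation needs $\Omega(d^k)$ steps for a target of degree $k$.

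## 1 Introduction

The forward gradient $(\nabla L\cdot v)v$ of Baydin et al. [3] is computed in one forward pass. Gao, Kuang and Wei [9] noted that it is unbiased whenever the tangent $v$ has mean zero and identity covariance, and proved that forward SGD with Gaussian tangents converges. In their experiments on a wide ReLU network, it brought little benefit under SGD and fell far behind backpropagation under Adam. They suggested repairing the optimizer.

The underlying question is whether forward passes can do what makes backpropagation useful, which is to adapt hidden representations to the task. There is a natural objection. A random direction among $m$ neurons has correlation of order $m^{-1/2}$ with the gradient, so it seems that the number of passes must grow with $m$.

This objection assumes that features must come from the *mean* of the update. We show that they can come from its *covariance*. A wide layer needs to know which input directions matter, but need not tell each neuron how to move. Our contributions are the following.

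1. In sufficiently wide deep ReLU networks with Gaussian inputs, a layerwise forward-gradient method learns every fixed staircase function of an unknown subspace with $O(1)$ passes and $O(d)$ examples (Theorem 1).
2. For joint training of a wide sinusoidal network with large batches, we find the exact order of the number of passes that forward SGD with block tangents needs for every fixed sparse function on the Boolean cube (Theorem 2).
3. In the latter network, we show that the choice of tangent is responsible. With Gaussian tangents, bounded precision and a bounded readout, neither SGD nor Adam beats the kernel rate (Proposition 3).

## 2 Related Works

Activity-perturbed forward gradients were studied by Ren et al. [17], who compared the variance of shared and independent perturbations. Much other work also seeks to reduce the variance or to show that it is harmless. Malladi et al. [15] obtain dimension-free rates under a low effective rank, and [20] describes zeroth-order training through a kernel. Sarkar et al. [18] show that low-rank and Gaussian evolution strategies have the same mean update in a high-dimensional limit, and Kang et al. [13] argue that their variances scale alike. Dbouk et al. [8] show that zeroth-order second moments are nearly isotropic, which limits Adam. Our results depend on the shape of the noise, which its mean and total size do not capture.

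With the scaling used here, backpropagation is a kernel method at large width [12, 6], and fixed kernels need about $d^k$ examples for degree $k$ [10, 1]. Under mean-field scaling it does better. Abbe, Boix-Adserà and Misiakiewicz [1] showed that generic Boolean staircases are then learned by two-layer networks from $O(d)$ examples. They later introduced the leap, conjectured that online SGD takes $\tilde\Theta(d^{\max(\ell-1,1)})$ steps, and proved special cases with layerwise training [2]. Our subspace notion of a staircase follows [7, 4].

The idea that features can be learned by reshaping a kernel with outer products of gradients is due to Radhakrishnan et al. [16]. Zhu et al. [21] analyze a diagonal version on sparse functions. Those algorithms reshape the kernel explicitly, whereas here the noise of an unbiased estimator does it. HaoChen et al. [11] showed, in a different model, that the shape of gradient noise can favor sparse solutions. We know of no earlier proof that forward gradients learn features in a width-independent number of passes.

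## 3 Method and Algorithm

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the input distribution, and $|\cdot|$ is the Euclidean norm. The target $h$ has $\|h\|=1$. Each forward pass uses a fresh minibatch of $B$ examples $(x_e,h(x_e))$.

### 3.1 Forward Gradients

Let $W\in\mathbb R^{m\times d}$ be the first layer, $a\in\mathbb R^m$ the readout, and $G$ the gradient of the minibatch loss with respect to $W$.

**Definition 1.** *Let $\xi\sim\mathcal N(0,I_m)$.*

- *A **shared activity tangent** uses the same $\xi$ as the tangent of $Wx_e$ for every example. One forward pass returns the per-example directional derivatives $D_e$. With $u=B^{-1}\sum_eD_ex_e=G^\top\xi$, the estimate of $G$ is $\xi u^\top$.*
- *In a network with one hidden layer, let block $0$ be $a$ and block $i$ be column $i$ of $W$. A **block tangent** $v$ equals $\sqrt{d+1}\,\xi$ on a uniformly random block and zero elsewhere. The estimate is $(\nabla L\cdot v)v$.*

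Both estimates are unbiased, since $\mathbb E\,\xi\xi^\top=I$ and $\mathbb E\,vv^\top=I$.

The mechanism can be seen informally in the row covariance $W^\top W/m$. When $G$ has bounded norm, an exact gradient step leaves this matrix unchanged as $m\to\infty$. A step along a fully Gaussian tangent adds a multiple of the identity. The step $W\leftarrow W-\xi u^\top$ adds $uu^\top$, whose mean is $G^\top G$. The weights therefore spread along the input directions to which the loss is sensitive.

### 3.2 Feature Learning in Deep ReLU Networks

Let $x\sim\mathcal N(0,I_d)$ and $h(x)=g(U^\top x)$. The matrix $U\in\mathbb R^{d\times k}$ has orthonormal columns and is unknown. The function $g$ is fixed, measurable and of at most polynomial growth.

**Definition 2.** *The function $g$ is a **staircase** if, for $z\sim\mathcal N(0,I_k)$ and every proper subspace $\mathcal A\subsetneq\mathbb R^k$,*
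$$\mathbb E\big[g(z)\,P_{\mathcal A^\perp}z\ \big|\ P_{\mathcal A}z\big]\not\equiv0 .$$

Up to normalization, examples include a single ReLU neuron and $z_1+z_1z_2+\dots+z_1\cdots z_k$.

The network has $L\ge2$ hidden layers:
$$\phi_1=\sqrt{2/m}\,\mathrm{ReLU}(Wx),\qquad \phi_{l+1}=\sqrt{2/m}\,\mathrm{ReLU}(W_{l+1}\phi_l),\qquad f=a\cdot\phi_L .$$
Initially all entries are independent, with law $\mathcal N(0,1/d)$ in $W$ and $\mathcal N(0,1)$ elsewhere. We set $\mathrm{ReLU}'(0)=0$. The matrices $W_2,\dots,W_L$ stay fixed. "Rounding" moves each coordinate to the nearest point of $d^{-2}\mathbb Z\cap[-d,d]$.

> **Algorithm 1** Layerwise Training with Shared Activity Tangents
>
> **Require:** integers $k,N,N'$ and a learning rate $\eta$
>
> 1. Repeat $k$ times:
>    - Run $N$ independent forward passes on the loss $-B^{-1}\sum_eh(x_e)f(x_e)$, obtaining $(\xi_i,u_i)$ for $i\le N$. Round each $u_i$.
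>    - Set $W\leftarrow W-N^{-1/2}\sum_i\xi_iu_i^\top$.
> 2. Set $a\leftarrow0$.
> 3. Repeat $N'$ times: draw $\xi\sim\mathcal N(0,I_m)$ and set $a\leftarrow a-\eta(\nabla_a\hat L\cdot\xi)\xi$, where $\hat L=(2B)^{-1}\sum_e(f(x_e)-h(x_e))^2$.

**Theorem 1.** *Fix a staircase $g$, a depth $L\ge2$ and $\varepsilon\in(0,1)$. There are $N,N',\eta,d_0$, depending only on $g,L,\varepsilon$, with the following property. For every $d\ge d_0$, every $U$, every $B\ge d$ and all sufficiently large $m$, Algorithm 1 returns a network with $\|f-h\|^2\le\varepsilon$, with probability at least $1-\varepsilon$.*

The number of passes, $kN+N'$, depends on neither $m$ nor $d$. With $B=d$ the algorithm uses $O(d)$ examples, an order that is already necessary for linear targets. The proof is in Appendix A.

### 3.3 Optimization using Plain Forward SGD

For a sinusoidal activation we can remove the phases, the rounding and the change of loss, and treat every sparse target.

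Let $x$ be uniform on $\{\pm1\}^d$ and write $h=\sum_S\hat h(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Assume that $h$ is a fixed nonconstant function of $k$ unknown coordinates. Put
$$\mathcal S=\{S\ne\emptyset:\hat h(S)\neq0\},\qquad \delta=\min_{S\in\mathcal S}|\hat h(S)|.$$

**Definition 3** (Abbe et al. [2])**.** *The **leap** of $h$ is the least $\ell$ for which $\mathcal S$ can be ordered so that each set has at most $\ell$ elements outside the union of the earlier sets.*

Consider the network
$$f(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma(w_j\cdot x),\qquad\sigma=\cos+\sin,\tag{1}$$
where $w_j$ is row $j$ of $W$. Initialize independently with $a_j\sim\mathcal N(0,\gamma)$ and $w_{ji}\sim\mathcal N(0,1/d)$. Run forward SGD on the square loss $\hat L$, with block tangents and a constant learning rate:
$$\theta_{t+1}=\theta_t-\frac{\gamma}{d+1}\,\big(\nabla\hat L(\theta_t)\cdot v_t\big)v_t .\tag{2}$$
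Define $T_1(d)=d$, $T_2(d)=d\log d$, and $T_\ell(d)=d^{\ell-1}$ for $\ell\ge3$.

**Theorem 2.** *Fix $h$ of leap $\ell$ and $\varepsilon\in(0,1)$. For every sufficiently small $\gamma>0$ there are $c_\gamma,C_\gamma,d_0>0$ such that the following holds. If*
$$d\ge d_0,\qquad T\ge C_\gamma T_\ell(d),\qquad B\ge T,\qquad m\ge T^{10},$$
*then with probability at least $1-\varepsilon$,*
$$\|f_T-h\|^2\le\varepsilon\qquad\text{and}\qquad\|f_t-h\|\ge\delta/2\ \text{ for all }t\le c_\gamma T_\ell(d).$$

The proof, in Appendix B, also identifies the features: the variance of every relevant column of $W$ rises from $1/d$ to a constant. The rate has the form conjectured for online SGD in [2]. Since our algorithm is different and uses large batches, the theorem does not settle that conjecture.

## 4 Comparison with Backpropagation and Adam

We stay with network (1).

### 4.1 Backpropagation

Replace the forward gradient in (2) by the exact population gradient. For fixed $d$ and $t$, as $m\to\infty$, the residual becomes $(I-\gamma\bar\Theta)^t(f_0-h)$, where $\bar\Theta$ is the initial tangent kernel divided by $d+1$ [12, 6]. By (8) below, the eigenvalue of $\bar\Theta$ on $\chi_S$ is $O(d^{-|S|})$. Fitting a term of degree $k$ therefore takes $\Omega(d^k)$ steps. This comparison is at equal scaling, and does not concern backpropagation in the mean-field regime.

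### 4.2 Gaussian Tangents

Now let $v_t\sim\mathcal N(0,I)$, as in [9], and store each directional derivative in $\beta$ bits. Call an optimizer *coordinatewise* if each final weight is a function of its own initial value, its own tangent entries and the stored derivatives. The function must be the same throughout a layer, and jointly odd in the initial value and tangent entries. SGD, momentum and Adam qualify, even if their averaging weights adapt to the stored derivatives.

**Proposition 3.** *Run any coordinatewise optimizer for $T$ steps, and let $R^4=m^{-1}\sum_ja_j^4$ at the end. For each fixed $S$, with probability at least $1-3e^{-\beta T}$,*
$$\hat f_T(S)^2\le8\beta TR^2\left(\binom d{|S|}^{-1}+\sqrt{\beta T/m}\right).$$

The proof is in Appendix C. For $h\propto x_1+x_1x_2+\dots+x_1\cdots x_k$, small constant error thus has the following cost.

| Method | Conditions | Steps |
|---|---|---|
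| Backpropagation | learning rate of (2), $m\to\infty$ | $\Omega(d^k)$ |
| Gaussian tangents, SGD or Adam | bounded $\beta$ and $R$, $m\gg T^3$ | $\Omega(d^k)$ |
| Block tangents, SGD | those of Theorem 2 | $\Theta(d)$ |

With $n=(d+1)m$ parameters, the last two estimators have second moments $(n+2)|\nabla\hat L|^2$ and $(n+2d+2)|\nabla\hat L|^2$. They have the same mean and almost the same total variance.

## 5 Conclusions

In the settings studied here, forward gradients learn features with a number of passes that does not grow with the width, although their correlation with the true gradient vanishes. The decisive choice is the law of the tangent, which determines whether the noise carries information about the task.

Several limits remain. Theorem 1 is layerwise and gives no explicit width or constants. Theorem 2 trains both layers at polynomial width, but uses $\sigma''=-\sigma$, coordinate-aligned targets and $TB\ge T^2$ examples. We report no experiments. Joint training of deep ReLU networks with shared tangents is the natural next problem.

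## A Appendix (Proof of Feature Learning in Deep ReLU Networks)

Let $\kappa(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$, and let $\kappa_L$ be its $L$-fold composition. The Taylor coefficients of $\kappa$ are nonnegative, and are positive in degree one and in all even degrees. Also $\kappa(1)=\kappa'(1)=1$. Hence, for $L\ge2$, both $\kappa_L$ and $\kappa_L'$ have strictly positive coefficients that sum to one.

We use the following standard limit [5, 19]. Suppose that the rows of $W$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, independently of the other layers. Let $J(x)$ be the gradient of $f$ with respect to $Wx$. For fixed nonzero $x,x'$, in probability as $m\to\infty$,
$$\phi_L(x)\cdot\phi_L(x')\to K_\Sigma:=\sqrt{x^\top\Sigma x\;x'^\top\Sigma x'}\;\kappa_L(\rho_\Sigma),\qquad J(x)\cdot J(x')\to\kappa_L'(\rho_\Sigma),\tag{3}$$
where $\rho_\Sigma=x^\top\Sigma x'/\sqrt{x^\top\Sigma x\;x'^\top\Sigma x'}$.

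Each layer multiplies the squared norm by an average of i.i.d. variables with all moments finite. By uniform integrability, the first limit in (3) also holds in $L^2(x,x')$, and $\mathbb E_x|\phi_L|^2$ and $\mathbb E_x|\phi_L|^4$ converge.

*Proof of Theorem 1.*

**Step 1: the limit chain.** Fix $d,B,N$. Rounding leaves finitely many possible histories of the vectors $u_i$. If we substitute any fixed history into the update rule, we get a matrix $W$ with i.i.d. Gaussian rows, independent of the other layers. Its row covariances are
$$\Sigma_0=I/d,\qquad\Sigma_{t+1}=\Sigma_t+N^{-1}\textstyle\sum_iu_iu_i^\top .$$
By a union bound over histories, (3) applies to the actual run.

Given the weights and the minibatch, an unrounded $u$ is a centered Gaussian vector. Its covariance converges to
$$B^{-2}\sum_{e,e'}h(x_e)h(x_{e'})\,\kappa_L'\big(\rho_{\Sigma_t}(x_e,x_{e'})\big)\,x_ex_{e'}^\top.\tag{4}$$
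Rounding is almost surely continuous under any centered Gaussian law. So the law of the history converges to that of the chain which draws each $u_i$ with covariance (4), on a fresh minibatch, and rounds it. Steps 2 and 3 analyze this chain.

**Step 2: one round.** Write $\kappa_L'(\rho_\Sigma(x,x'))=\psi(x)\cdot\psi(x')$, with $\psi(x)$ a unit vector in $\ell^2$. Put
$$H_\Sigma=\mathbb E\big[h(x)h(x')\kappa_L'(\rho_\Sigma)\,xx'^\top\big]\succeq0 .$$
Bessel's inequality gives $\operatorname{tr}H_\Sigma=\sum_{p,i}\langle h\psi_p,x_i\rangle^2\le\sum_p\|h\psi_p\|^2=1$.

The trace of (4) is $|B^{-1}\sum_eh(x_e)\,x_e\otimes\psi(x_e)|^2$. The summands are i.i.d., their mean has norm at most one, and their fourth moment is $O(d^2)$. Since $B\ge d$, it follows that $\mathbb E|u|^4\le C$, with $C$ depending only on $g$. Moreover,
$$\mathbb E\,uu^\top=(1-1/B)H_\Sigma+B^{-1}\mathbb E[h^2xx^\top],$$
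and the last term has Frobenius norm $O(d^{-1/2})$. Rounding changes $uu^\top$ by $o(1)$ in expected trace norm. Hence $\mathbb E\operatorname{tr}\Sigma_k\le C$ and, as $\min(N,d)\to\infty$,
$$\|\Sigma_{t+1}-\Sigma_t-H_{\Sigma_t}\|_F\to0\quad\text{in probability},\tag{5}$$
uniformly in $U$ and $B\ge d$.

For a $k\times k$ matrix $A\succeq0$ and $b>0$, define
$$\iota(z)=\frac{A^{1/2}z}{\sqrt{z^\top Az+b}},\qquad H(A,b)=\mathbb E\big[g(z)g(z')\,\kappa_L'(\iota(z)\cdot\iota(z'))\,zz'^\top\big].$$
The map $H$ is continuous and positive semidefinite. As above, its trace is at most one.

Put $A_t=U^\top\Sigma_tU$, $E_t=\Sigma_t-UA_tU^\top$ and $b_t=\operatorname{tr}E_t$. Then $b_t\ge1-k/d\ge1/2$ for large $d$. We claim that, in probability as $\min(N,d)\to\infty$,
$$\|E_t\|_F\to0\quad(t\le k),\qquad A_{t+1}-A_t-H(A_t,b_t)\to0\quad(t<k).\tag{6}$$

We have $\|E_0\|_F\le d^{-1/2}$. Suppose that $\|E_t\|_F\to0$. The variables $x^\top E_tx'$ and $x^\top E_tx-b_t$ have $L^2$ norms at most $\sqrt2\|E_t\|_F$. Thus, with $z=U^\top x$ and $\iota$ formed from $(A_t,b_t)$, the bounded kernel
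$$\Delta=\kappa_L'(\rho_{\Sigma_t})-\kappa_L'(\iota(z)\cdot\iota(z'))$$
tends to zero in $L^2(x,x')$. The part of $x$ orthogonal to $U$ is centered and independent of $z$. So for every unit $v\in\mathbb R^d$,
$$\big|v^\top\big(H_{\Sigma_t}-UH(A_t,b_t)U^\top\big)v\big|=\big|\mathbb E[h(x)h(x')(v\cdot x)(v\cdot x')\Delta]\big|\le C\|\Delta\|_{L^2}.$$
This difference of matrices has trace norm at most two, so its Frobenius norm also tends to zero. Together with (5), this gives the second limit in (6) at time $t$ and the first at time $t+1$.

**Step 3: the whole subspace is found.** Let $\mathcal A$ be the range of $A$, and let $q$ be an integrable function of $P_{\mathcal A}z$. For positive summable coefficients $c_p$,
$$\mathbb E\Big[q(z)q(z')\sum_pc_p(\iota(z)\cdot\iota(z'))^p\Big]=\sum_pc_p\big|\mathbb E[q\,\iota^{\otimes p}]\big|^2>0\quad\text{unless }q=0.\tag{7}$$
Indeed, $\iota$ is bounded and injective on $\mathcal A$, and a finite signed measure on a ball is determined by its moments.

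Suppose that $\mathcal A\ne\mathbb R^k$. The staircase property gives $v\perp\mathcal A$ with $q=\mathbb E[g(z)(v\cdot z)\mid P_{\mathcal A}z]\ne0$. By (7), $v^\top H(A,b)v>0$. So $A+H(A,b)$ has larger rank than $A$.

Starting from zero, $k$ exact steps of this recursion therefore give a positive definite matrix, for any positive $b_0,\dots,b_{k-1}$. Choose $R$ so that $\operatorname{tr}\Sigma_k\le R$ with probability at least $1-\varepsilon/8$. By compactness of $[1/2,R]^k$, the exact recursion has final eigenvalues at least some $2c>0$. Since $A_0=I/d\to0$, (6) and continuity of $H$ show that, with probability at least $1-\varepsilon/4$ for large $N$ and $d$,
$$(A_k,b_k)\in\mathcal C:=\{(A,b):A\succeq cI,\ b\ge1/2,\ \operatorname{tr}A+b\le R\}.$$

**Step 4: the readout.** Let
$$K_{A,b}=\sqrt{(z^\top Az+b)(z'^\top Az'+b)}\;\kappa_L(\iota(z)\cdot\iota(z')).$$
For $(A,b)\in\mathcal C$, this kernel has trace at most $R$. By (7) it is injective on square-integrable functions of $z$. So for $\eta\le1/(6R)$, the norm $\|(I-\eta K_{A,b})^{N'}h\|$ decreases to zero as $N'\to\infty$. By Dini's theorem the convergence is uniform on $\mathcal C$.

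Let $K$ be the actual feature kernel after the first phase. By (3) and (6), taking $N,d$ and then $m$ large makes $K$ arbitrarily close to $K_{A_k,b_k}$ in $L^2(x,x')$, with probability arbitrarily close to one. We may also assume $\operatorname{tr}K\le2R$ and $\mathbb E_x|\phi_L|^4\le4R^2$.

First use the population loss. With $F=\xi\cdot\phi_L$, the residual $r=f-h$ changes by $\Delta r=-\eta\langle r,F\rangle F$. Therefore
$$\mathbb E\,\Delta r=-\eta Kr,\qquad\mathbb E\|\Delta r\|^2\le3\eta^2\operatorname{tr}(K)\langle r,Kr\rangle\le6R\eta^2\langle r,Kr\rangle .$$
The expected value of $\|r\|^2$ falls by at least $\eta\langle r,Kr\rangle$ in each step, so $\eta\sum_t\mathbb E\langle r_t,Kr_t\rangle\le1$. Martingale increments are orthogonal and $I-\eta K$ is a contraction. Hence
$$\mathbb E\|r_{N'}\|^2\le\|(I-\eta K)^{N'}h\|^2+6R\eta .$$
Choose $\eta$, then $N'$, then $N$ and $d_0$, so that for large $m$ this is at most $\varepsilon^2/16$, outside a first-phase event of probability $\varepsilon/2$. By Markov's inequality, $\|r_{N'}\|^2\le\varepsilon/4$ with probability at least $1-3\varepsilon/4$.

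Finally, the output is $\sum_tc_tF_t$, where
$$c_t=-\eta\Big(\sum_{s<t}c_s\langle F_s,F_t\rangle-\langle h,F_t\rangle\Big).$$
Minibatches replace these finitely many inner products by estimates. Fourth moments are bounded, so the errors are $O(d^{-1/2})$ in probability. For large $d_0$ the output changes in norm by at most $\sqrt\varepsilon/2$, with probability at least $1-\varepsilon/4$. □

## B Appendix (Sharp Convergence Time of Forward SGD)

In this appendix, $c$ and $C$ depend only on $h$. We take $\gamma$ small in terms of $h$ and $\varepsilon$, and then $d$ large in terms of $\gamma$. We may assume $T\ge d$. Write $r=f-h$.

A step chooses a block $b$ and adds $\tau\xi$ to it, where $\tau=-\gamma\,\hat g_b\cdot\xi$ and $\hat g_b$ is the minibatch gradient in that block. Define variances $s_b$ by starting from $s_0=\gamma$ and $s_i=1/d$, and adding $\tau^2$ to $s_b$ at each such step. Every $s_b$ is nondecreasing.

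### B.1 The kernels

Let $\Theta_b$ be the tangent kernel of block $b$. With $z_j=w_j\cdot x$ and $z_j'=w_j\cdot x'$, put
$$\Theta_0=\frac1m\sum_j\sigma(z_j)\sigma(z_j'),\qquad \Gamma=\frac1m\sum_ja_j^2\sigma(z_j)\sigma(z_j').$$
Since $\sigma'(z)=\sigma(-z)$, we have $\Theta_i(x,x')=x_ix_i'\,\Gamma(-x,-x')$. Let
$$K_s(x,x')=\exp\Big(-\tfrac12\sum_{i\ge1}s_i(x_i-x_i')^2\Big).$$

**Lemma 4.** *With probability at least $1-CT^{-1/2}$, at every time $t\le T$ with $\sum_bs_b\le3$, the kernels $\Theta_0-K_s$ and $\Gamma-s_0K_s$ are bounded entrywise by $T^{-2}$.*

*Proof.* Condition on the sequence of blocks. Collect the standard Gaussians that belong to neuron $j$, from the initialization and from all tangents, into $X_j\in\mathbb R^D$, where $D\le3T$. These vectors are i.i.d.

At any time, $a_j=p\cdot X_j$, $z_j=u\cdot X_j$ and $z_j'=u'\cdot X_j$, where $p,u,u'$ do not depend on $j$. Their squared norms are at most $3$, $p$ is orthogonal to $u$ and $u'$, $|p|^2=s_0$, and $|u-u'|^2=\sum_is_i(x_i-x_i')^2$.

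We have $\sigma(z)\sigma(z')=\cos(z-z')+\sin(z+z')$. So for deterministic such vectors, the two kernels have means $K_s$ and $s_0K_s$. For $\varphi\in\{\cos,\sin\}$ and indices $i,i'\le D$, symmetrization and the contraction principle [14, Theorem 4.12] give
$$\mathbb E\sup_{|y|\le4}\Big|\frac1m\sum_jX_{ji}X_{ji'}\varphi(y\cdot X_j)-\text{its mean}\Big|\le C\sqrt{D/m}.$$
Here the contraction principle is applied to $\varphi-\varphi(0)$, with the factor $|X_{ji}X_{ji'}|$ absorbed into $X_j$. The same bound holds without this factor.

Expanding $(p\cdot X_j)^2$ bounds the expected uniform error by $CD^{5/2}m^{-1/2}\le CT^{-5/2}$. Markov's inequality finishes the proof. □

Call a time *regular* if $\sum_bs_b\le3$, $\|r\|\le2$, and the two kernel bounds hold. Let $\zeta$ be the first time that is not regular.

The kernel $K_s$ is a product over coordinates. Its eigenvalue on $\chi_S$ is
$$\lambda(S)=\prod_{i\in S}e^{-s_i}\sinh s_i\prod_{i\notin S}e^{-s_i}\cosh s_i .$$
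At regular times,
$$e^{-3}\prod_{i\in S}s_i\le\lambda(S)\le\prod_{i\in S}s_i,\qquad\lambda(S\cup\{i\})\le s_i\lambda(S)\quad(i\notin S).$$
Also, $\Theta_b$ is entrywise within $T^{-2}$ of the kernel $\Theta_b^\infty$ whose eigenvalues are
$$\mu_0(S)=\lambda(S),\qquad\mu_i(S)=s_0\lambda(S\triangle\{i\}).$$

For nonempty $S$ with $|S|\le k$, let $i_*\in S$ minimize $s_i$, and put $\pi(S)=\prod_{i\in S\setminus\{i_*\}}\min(s_i,1)$. The preceding bounds give
$$\sum_{b=0}^d\mu_b(S)\le C\pi(S).\tag{8}$$

### B.2 One step

Let $\mathbb E_b$ denote expectation given the past and the chosen block. Put $q_b=\mathbb E_b\tau^2$. Let $q$, $\bar\Theta$ and $\bar\Theta^\infty$ be the averages over $b$ of $q_b$, $\Theta_b$ and $\Theta_b^\infty$.

The mean of $\hat g_b$ has squared norm $\langle r,\Theta_br\rangle$. At regular times its variance is at most $C/B\le C/T$. Hence
$$\gamma^2\langle r,\Theta_br\rangle\le q_b\le\gamma^2\big(\langle r,\Theta_br\rangle+C/T\big).\tag{9}$$

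**Lemma 5.** *Write $\mathbb E_b\Delta f=-\gamma\Theta_br+\rho_b$. For any orthogonal projection $P$, with $M^2=\|Pf\|^2+\operatorname{tr}(P\Gamma)+\operatorname{tr}(P\Theta_b)$,*
$$\|P\rho_b\|\le CMq_b,\qquad\mathbb E_b\|P\Delta f\|^2\le CM^2q_b .$$

*Proof.* Let $b=i\ge1$, and let $F(u)$ be the network after adding $u\xi$ to column $i$. Since $\sigma''=-\sigma$,
$$F(u)=\sum_j\big[\cos(u\xi_j)\psi_j+\sin(u\xi_j)\tilde\psi_j\big],\qquad\psi_j=\frac{a_j\sigma(z_j)}{\sqrt m},\quad\tilde\psi_j=\frac{a_jx_i\sigma'(z_j)}{\sqrt m}.$$
For fixed $u$, the summands are independent and $\mathbb EF(u)=e^{-u^2/2}f$. Also $\sum_j\|P\psi_j\|^2=\operatorname{tr}(P\Gamma)$ and $\sum_j\|P\tilde\psi_j\|^2=\operatorname{tr}(P\Theta_i)$.

Independent centered vectors satisfy $\mathbb E\|\sum Y_j\|^4\le\sum\mathbb E\|Y_j\|^4+3(\sum\mathbb E\|Y_j\|^2)^2$. Therefore, uniformly in $u$,
$$\mathbb E\|PF'(u)\|^4+\mathbb E\|PF''(u)\|^4\le CM^4 .$$

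Given the minibatch, $\tau\sim\mathcal N(0,\omega^2)$ with $\omega=\gamma|\hat g_b|$. Taylor's formula gives
$$\|P\Delta f\|\le\int\mathbf 1_{|u|\le|\tau|}\|PF'(u)\|\,du,$$
$$\|P(\Delta f-\tau F'(0))\|\le\int|\tau|\,\mathbf 1_{|u|\le|\tau|}\|PF''(u)\|\,du .$$
By the Minkowski and Hölder inequalities, the first quantity has $L^2$ norm at most $CM\omega$, and the second has mean at most $CM\omega^2$. These bounds do not require $\tau$ to be independent of $\xi$.

Now average over the minibatch. We have $\mathbb E_b\,\omega^2=q_b$ and
$$\mathbb E_b[\tau F'(0)]=-\gamma\sum_j\langle r,\tilde\psi_j\rangle\tilde\psi_j=-\gamma\Theta_ir.$$
For $b=0$ the function $F$ is affine, and the same argument applies. □

**Lemma 6.** *$\mathbb E\sum_{t<\zeta\wedge T}q_t\le C\gamma$ and $\Pr(\zeta\le T)\le C\gamma$, where $q_t$ is the value of $q$ at time $t$.*

*Proof.* At regular times $M\le C$ for $P=I$. By Lemma 5 and (9),
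$$\mathbb E_b\,\Delta\|r\|^2\le-2\gamma\langle r,\Theta_br\rangle+Cq_b\le-q_b/\gamma+C\gamma/T .$$
Summing proves the first claim.

At regular times we can also write
$$\Delta f=-\gamma\bar\Theta r+\rho+\mathcal M,\qquad\|\rho\|\le Cq,\qquad\mathbb E[\|\mathcal M\|^2\mid\text{past}]\le Cq,\tag{10}$$
where $\mathcal M$ is a martingale difference. Since $\bar\Theta\succeq0$, for $t\le\zeta\wedge T$,
$$\|r_t\|^2\le\|r_0\|^2+2\sum\langle r,\mathcal M\rangle+C\sum q+\sum\|\Delta f\|^2 .$$
The first sum has second moment at most $C\gamma$, and the other two have mean at most $C\gamma$. Moreover $\mathbb E\|f_0\|^2=\gamma$. By Doob's and Markov's inequalities, $\|r\|$ exceeds $2$ by time $\zeta\wedge T$ with probability at most $C\gamma$.

The same bound holds for the event that $\sum_bs_b=1+\gamma+\sum\tau^2$ exceeds $3$. Lemma 4 controls the remaining cause of irregularity. □

### B.3 Upper bound

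Put $\alpha=\gamma^3$.

**An unfitted term makes its columns grow.** Let $S\in\mathcal S$. Consider a regular time with $|\hat f(S)|\le\delta/2$ and $\alpha\pi(S)\ge1/T$. We claim that
$$\Pr\big(\text{the next step adds at least }\alpha\pi(S)\text{ to }s_{i_*}\big)\ge c/d.\tag{11}$$

Since $s_0\ge\gamma$,
$$\langle r,\Theta_{i_*}r\rangle\ge\gamma\,\lambda(S\setminus\{i_*\})\,\delta^2/4-4T^{-2}\ge c\gamma\pi(S)\ge c/(\gamma^2T).$$
For small $\gamma$ this is at least eight times the variance of $\hat g_{i_*}$. By Chebyshev's inequality, $|\hat g_{i_*}|^2\ge c\gamma\pi(S)$ with probability at least $1/2$. If block $i_*$ is chosen, $\tau$ is Gaussian with variance $\gamma^2|\hat g_{i_*}|^2$ given the minibatch. This proves (11).

**A term stays unfitted until its columns have grown.** Let $t_S$ be the first time that $s_i\ge\alpha$ for all $i\in S$. Let $u_S$ be the first time that $|\hat f(S)|>\delta/2$. Put $\nu_S=\min(t_S,u_S,\zeta,T)$.

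The potential $\sum_{i\in S}\min(s_i,2\alpha)$ is nondecreasing and at most $2k\alpha$. By (11), its expected increment before $\nu_S$ is at least $(c/d)(\alpha\pi(S)-1/T)$. For $d\ge1/\alpha$ we obtain
$$\mathbb E\sum_{t<\nu_S}\pi(S)/d\le C .$$
By (8) and (10), the drift of $\hat f(S)$ has absolute value at most $C(\gamma\pi(S)/d+T^{-2}+q)$. By Lemma 6, its stopped martingale part has second moment at most $C\gamma$. Hence $\mathbb E|\hat f_{\nu_S}(S)|\le C\sqrt\gamma$, and $\Pr(\nu_S=u_S)\le C\sqrt\gamma$.

Let $\mathcal E$ be the event that $\zeta>T$ and $\nu_S\ne u_S$ for all $S\in\mathcal S$. Then $\Pr(\mathcal E)\ge1-C\sqrt\gamma$.

**The duration of growth.** Order $\mathcal S$ as in Definition 3. Say that step $t$ *belongs to* $S$ if $t<\nu_S$ and all coordinates of earlier sets have $s_i\ge\alpha$.

At such a step $s_*:=s_{i_*}<\alpha$, so $i_*$ is one of the at most $\ell$ new coordinates of $S$. Thus
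$$\pi(S)\ge\alpha^ks_*^{\ell-1}\ge\alpha^kd^{1-\ell}.$$
For $C_\gamma\ge\alpha^{-k-1}$, (11) applies. With probability at least $c/d$, the value $s_*$ increases by at least $\alpha^{k+1}s_*^{\ell-1}$. Such an increase raises the nondecreasing potential
$$\Psi=\sum_{i\in S}\int_{1/d}^{\min(s_i,2\alpha)}y^{1-\ell}\,dy$$
by at least $2^{1-\ell}\alpha^{k+1}$. Since $0\le\Psi\le kT_\ell(d)/d$, the expected number of steps that belong to $S$ is at most $C\alpha^{-k-1}T_\ell(d)$.

Let $t_*=\max_St_S$. On $\mathcal E$, every step before $t_*\wedge T$ belongs to the first set $S$ with $t<t_S$. For large $C_\gamma$, Markov's inequality gives
$$\Pr(t_*\le T/2,\ \zeta>T)\ge1-C\sqrt\gamma.\tag{12}$$

**Fitting.** If $Q$ projects onto any set of characters, it commutes with $\bar\Theta^\infty$. By Lemma 5, at regular times
$$\mathbb E[\Delta\|Qr\|^2\mid\text{past}]\le-2\gamma\langle Qr,\bar\Theta^\infty Qr\rangle+C(q+T^{-2}).\tag{13}$$
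Let $P$ project onto the characters that appear in $h$.

For $Q=I-P$ we have $Qr_0=Qf_0$. So (13) and Lemma 6 give $\mathbb E\|(I-P)r_{\zeta\wedge T}\|^2\le C\gamma$.

At regular times after $t_*$, the readout block alone gives $\bar\Theta^\infty\succeq e^{-3}\alpha^k/(d+1)$ on the range of $P$. Iterating (13) from time $\lfloor T/2\rfloor$ yields
$$\mathbb E\big[\|Pr_T\|^2;\ t_*\le T/2,\ \zeta>T\big]\le4e^{-c\gamma\alpha^kT/d}+C\gamma\le C\gamma$$
for large $C_\gamma$. With (12), this gives
$$\Pr(\|r_T\|^2>\varepsilon)\le C\sqrt\gamma+C\gamma/\varepsilon\le\varepsilon/2.$$

### B.4 Lower bound

Start from the empty set of coordinates. Repeatedly add any $S\in\mathcal S$ that has at most $\ell-1$ new coordinates, until nothing changes. Let $V$ be the set of relevant coordinates that remain. It is nonempty by the minimality of $\ell$. Every $S\in\mathcal S$ that meets $V$ has at least $\ell$ elements in $V$.

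Let $P_i$ project onto the characters that contain $i$, and put
$$Z=\sum_{i\in V}\big(s_i+\|P_if\|^2\big).$$
Then $\mathbb EZ_0\le C/d$ and $Z\ge1/d$. We bound the drift of $Z$ at a regular time.

Fix $i\in V$ and write $P=P_i$. Since $Pf=Pr+Ph$,
$$-2\langle Pf,\Theta_b^\infty r\rangle\le-\langle Pr,\Theta_b^\infty Pr\rangle+\langle Ph,\Theta_b^\infty Ph\rangle .$$
Lemma 5 therefore gives
$$\mathbb E_b\,\Delta\|Pf\|^2\le-\gamma\langle Pr,\Theta_b^\infty Pr\rangle+\gamma\langle Ph,\Theta_b^\infty Ph\rangle+CM^2q_b+CT^{-2}.\tag{14}$$

*Blocks $b\ne i$.* For any kernel $K$,
$$\operatorname{tr}(PK)=\tfrac12\mathbb E\big[K(x,x)-K(x^{\oplus i},x)\big],$$
where $x^{\oplus i}$ has coordinate $i$ flipped. Both traces in $M^2$ are therefore at most $3s_i+T^{-2}$. So $M^2\le CZ$.

*The block $b=i$.* Here $M\le C$, and $s_i$ grows by $q_i$ in expectation. In (9), separate the characters that contain $i$ from the others, for which $\mu_i(S)\le3s_i\lambda(S)$. This gives
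$$q_i\le\gamma^2\langle Pr,\Theta_i^\infty Pr\rangle+3Zq_0+C/T .$$
For small $\gamma$, the contribution of the first term is absorbed by the negative term in (14).

Every $S\in\mathcal S$ that contains $i$ has $\pi(S)\le Z^{\ell-1}$. By (8), $\sum_b\langle Ph,\Theta_b^\infty Ph\rangle\le CZ^{\ell-1}$. Averaging over $b$ and summing over $i\in V$, we obtain
$$\mathbb E[\Delta Z\mid\text{past}]\le C_1\Big(Zq+\frac{\gamma Z^{\ell-1}}d+\frac1{dT}\Big).\tag{15}$$

Choose a threshold $z_*$, a horizon $T'$ and constants $\vartheta,\epsilon_0$ as follows.

| Leap | $z_*$ | $T'$ (rounded down) | $\vartheta$ | $\epsilon_0$ |
|---|---|---|---|---|
| $\ell=1$ | $\sqrt\gamma$ | $d$ | $0$ | $C_1(\gamma+1/T)/d$ |
| $\ell=2$ | $d^{-1/4}$ | $d\log d$ | $C_1\gamma/d$ | $C_1/(dT)$ |
| $\ell\ge3$ | $1/(\gamma d)$ | $\gamma^{\ell-2}d^{\ell-1}$ | $C_1\gamma z_*^{\ell-2}/d$ | $C_1/(dT)$ |

By (15), the process
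$$Y_t=Z_t\exp\Big(-\vartheta t-C_1\sum_{t'<t}q_{t'}\Big)+\epsilon_0(T'-t)$$
is a nonnegative supermartingale when stopped at $\zeta$, at $T'$, or at the first time that $Z>z_*$.

By Lemma 6, with probability at least $1-C\gamma$ we have $\zeta>T$ and $\sum_{t<T}q_t\le1$. Optional stopping gives
$$\Pr\Big(\max_{t\le T'}Z_t>z_*\Big)\le C\gamma+\frac{Ce^{\vartheta T'}(1/d+\epsilon_0T')}{z_*}.$$
The last term is at most $C\sqrt\gamma$ for $\ell=1$. It is at most $Cd^{-1/4}$ for $\ell=2$, provided $C_1\gamma\le1/2$. It is at most $C\gamma$ for $\ell\ge3$. In each case the probability is at most $\varepsilon/2$.

Finally, $z_*\le\delta^2/4$. While $Z_t\le z_*$, any $i\in V$ gives
$$\|f_t-h\|\ge\|P_ih\|-\|P_if_t\|\ge\delta/2 .$$
Together with Section B.3, this proves Theorem 2. □

## C Appendix (Proof of the Bound for Gaussian Tangents)

*Proof of Proposition 3.* Substitute into the optimizer one fixed sequence of stored derivatives. There are at most $2^{\beta T}$ such sequences. The resulting weights are independent and symmetric, and are identically distributed within each layer.

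Put $y_j=\mathbb E_x[\sigma(w_j\cdot x)\chi_S(x)]$. Then $y_j^2\le2$. Permutation symmetry and Parseval's identity give $\mathbb Ey_j^2\le2/\binom d{|S|}$.

Let $u=2\beta T$. Given $a$, Hoeffding's inequality shows that, with probability at least $1-e^{-u}$,
$$V:=\frac1m\sum_ja_j^2y_j^2\le R^2\left(2\binom d{|S|}^{-1}+\sqrt{2u/m}\right).$$
Given $W$ and the magnitudes $|a_j|$, the coefficient $\hat f(S)=m^{-1/2}\sum_ja_jy_j$ is a Rademacher sum of variance $V$. So $\hat f(S)^2\le2uV$ with probability at least $1-2e^{-u}$.

These two bounds give the stated inequality. A union bound over all sequences covers the actual run, and fails with probability at most $3\cdot2^{\beta T}e^{-2\beta T}\le3e^{-\beta T}$. □
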